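Claude

*Autonomous unpublished manuscript*

*Article*

# The Optimal Order of Convergence for Solving Nonsmooth Equations with an Error Bound and a Nonzero Index

**Abstract:** We study how fast a nonsmooth equation $F(x)=0$ in $\mathbb R^n$ can be solved when BD-regularity is replaced by a local error bound. The solution is assumed to be isolated and to have a nonzero topological index, and $F$ satisfies a semismoothness-type condition of degree $\rho\in(1,2]$. Let $\kappa>1$ bound the ratio of the Lipschitz constant to the error bound constant, and write the optimal order per evaluation of $F$ and its Jacobian as $\rho^{1/T}$. For deterministic methods, we prove that $T=n$. For randomized methods, we prove that $T=(1+o(1))\ln n/\ln\frac{\kappa}{\kappa-1}$ as $n\to\infty$ with $\kappa$ fixed. The lower bounds allow arbitrary adaptive methods with unlimited memory. The matching algorithm uses the constants of the problem class and has a large start-up cost, which does not depend on the required accuracy.

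**Keywords:** nonsmooth equation; local error bound; topological index; order of convergence; lower bound; randomized method

## 1. Introduction

We study the equation

$$F(x)=0 \tag{1}$$

for a locally Lipschitz function $F:\mathbb R^n\to\mathbb R^n$, $n\ge2$, near a solution $x^*$. The generalized Newton method [1,2] converges locally with order $\rho\in(1,2]$ under two conditions. The first is

$$F(x)-V(x-x^*)=O(\|x-x^*\|^\rho)\quad\text{for all }V\in\partial_BF(x). \tag{2}$$

The second is BD-regularity, that is, the nonsingularity of all matrices in $\partial_BF(x^*)$.

Śmietański [3] considered an inexact exponential method under conditions of this kind and stated its quadratic convergence for $\rho=2$. At the end of his Section 3, he proposed replacing BD-regularity with the local error bound

$$c\|x-x^*\|\le\|F(x)\|. \tag{3}$$

For smooth equations, an error bound is indeed sufficient for quadratic convergence [4]. For nonsmooth equations, fast methods have been obtained by adding further conditions [5], or by using the structure of the problem to reach a nonsingular generalized Jacobian [6].

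The closest earlier result is due to Charisopoulos and Davis [7]. Under (2) and (3), their bundle method reduces an error $e$ to $O(e^\rho)$ with at most $n$ evaluations. Its guaranteed order per evaluation is therefore $\rho^{1/n}$. A similar root appears for higher-order cutting-plane methods [8]. Lower bounds under error bounds such as those in [9] require the dimension to exceed the number of steps, so they do not restrict the order.

The objective of this paper is to find the best order per evaluation, in the spirit of Kung and Traub [10], at solutions of nonzero index. Such solutions cannot be removed by small continuous perturbations of $F$. They include all isolated solutions of monotone or locally injective equations. Let $\kappa>1$ bound the Lipschitz constant of $F$ divided by $c$. Write the optimal deterministic and randomized orders as $\rho^{1/T_{\rm det}}$ and $\rho^{1/T_{\rm ran}}$. We prove that

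$$T_{\rm det}=n,\qquad T_{\rm ran}=(1+o(1))\,\frac{\ln n}{\ln\frac{\kappa}{\kappa-1}}\quad(n\to\infty,\ \kappa\text{ fixed}). \tag{4}$$

Thus no method retains the order $\rho$ per evaluation after the replacement proposed in [3]. A nonzero index is of no help to deterministic methods, even for $\kappa$ close to one. With randomization, it reduces the $n$ evaluations of [7] to a logarithmic number, and we identify the leading constant.

The upper bound uses Almgren's theorem on the width of the sphere [11]. The use of widths to bound the dilation of a map comes from Gromov and Guth [12,13]. Sampling derivatives at random nearby points is familiar from gradient sampling [14], and limitations of deterministic methods are known for nonsmooth stationarity problems [15]. Masking exact answers with an independent random term, as in our lower bounds, also appears in [16].

Section 2 defines the problem class. Section 3 presents the algorithm, and Section 4 proves the lower bounds and (4). Section 5 concludes.

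## 2. Preliminaries

We use the Euclidean norm and the induced matrix norm. The closed ball with center $x$ and radius $r$ is $B(x,r)$. The sum of the $\nu$ largest singular values of a linear map is a norm, denoted by $\|\cdot\|_{(\nu)}$.

The set $\partial_BF(x)$ consists of all limits of Jacobians $JF(x_j)$ along differentiability points $x_j\to x$. The *index* of an isolated solution $x^*$ is the degree of the map $u\mapsto F(x^*+tu)/\|F(x^*+tu)\|$ of the unit sphere $S^{n-1}$, for small $t>0$.

Fix $n\ge2$, $\kappa>1$, $\rho\in(1,2]$ and $r_0\in(0,1/2)$. Let $\mathcal F$ be the class of locally Lipschitz functions that satisfy the following assumption.

**Assumption 1.** *Equation (1) has a solution $x^*\in B(0,r_0)$ of nonzero index. On the ball $\|x-x^*\|<1$, the function $F$ is $\kappa$-Lipschitz and*

$$\|F(x)\|\ge\|x-x^*\|,\qquad \|F(x)-V(x-x^*)\|\le\|x-x^*\|^\rho\quad\text{for all }V\in\partial_BF(x). \tag{5}$$

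An *evaluation* at $y$ returns $F(y)$ and a matrix $V\in\partial_BF(y)$. This matrix is $JF(y)$ when the Jacobian exists, and is otherwise selected from $\partial_BF(y)$ by a fixed Borel rule.

A *method* generates evaluation points $y^{(1)},y^{(2)},\dots$, each a Borel function of the preceding answers. A randomized method may also use a random seed. Methods may depend on $n,\kappa,\rho,r_0$. Put

$$\Delta_k=\min\{1,\|y^{(1)}-x^*\|,\dots,\|y^{(k)}-x^*\|\}.$$

A method has *order at least $\omega$* if, for every $F\in\mathcal F$,

$$\liminf_{k\to\infty}\big(\ln(1/\Delta_k)\big)^{1/k}\ge\omega\quad\text{almost surely}.$$

The suprema of such $\omega$ over deterministic and over randomized methods define $\rho^{1/T_{\rm det}}$ and $\rho^{1/T_{\rm ran}}$.

**Remark 1.** The unit constants in (5) are a normalization. If (2) and (3) hold, they are obtained by passing to $F(x^{(0)}+tx)/(ct)$, with $t$ small and $x^{(0)}$ sufficiently close to $x^*$.

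We need a standard consequence of (5) and one result from geometry.

**Lemma 1.** *For $F\in\mathcal F$, the limit $H(u)=\lim_{t\downarrow0}F(x^*+tu)/t$ exists, and*

$$\|F(x^*+z)-H(z)\|\le\frac{\|z\|^\rho}{\rho-1}\quad\text{for }\|z\|<1.$$

*The function $H$ is positively homogeneous and $\kappa$-Lipschitz, satisfies $\|H(u)\|\ge\|u\|$, and has nonzero index at $0$.*

**Proof of Lemma 1.** For almost every unit vector $u$, the function $F$ is differentiable at $x^*+tu$ for almost every $t\in(0,1)$. By (5), the derivative of $F(x^*+tu)/t$ with respect to $t$ has norm at most $t^{\rho-2}$. Integrate between two positive values of $t$, and extend the resulting inequality to all $u$ by continuity. This gives uniform convergence on $S^{n-1}$ and the estimate. The other properties pass to the limit. ∎

**Lemma 2** (Almgren [11]; see [12], Appendix 1(F), and [13], Introduction and Section 1)**.** *Let $f:S^{n-1}\to S^{n-1}$ be a $C^1$ map of nonzero degree, and let $K\subset\mathbb R^n$ be a subspace of dimension $\nu\ge2$. Then*

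$$\sup_z\ \operatorname{vol}_{\nu-1}f\big(S^{n-1}\cap(z+K)\big)\ge\operatorname{vol}_{\nu-1}S^{\nu-1},$$

*where the volumes on the left are counted with multiplicity.*

In the terminology of [13], the parallel slices sweep out $S^{n-1}$, and so do their images. Almgren's theorem says that the $(\nu-1)$-width of $S^{n-1}$ is the volume of $S^{\nu-1}$. For $\nu=n$, the lemma follows from the surjectivity of $f$.

## 3. The Sampling Algorithm and Its Properties

By (5), an evaluation at distance $O(e)$ from $x^*$ gives linear equations that $x^*$ satisfies up to $O(e^\rho)$. As in [7], we accumulate such equations until no direction remains undetermined. The next lemma lets us remove, on average, a fixed fraction of the remaining directions with each evaluation.

**Lemma 3.** *Let $G$ be $C^1$ near $S^{n-1}$. Suppose that $\|G\|\ge\alpha>0$ on $S^{n-1}$ and that $G/\|G\|$ has nonzero degree. Then, for every subspace $K$ of dimension $\nu\ge2$,*

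$$\max_{u\in S^{n-1}}\|JG(u)|_K\|_{(\nu-1)}\ge\alpha(\nu-1).$$

**Proof of Lemma 3.** Apply Lemma 2 to $f=G/\|G\|$. Each slice is a sphere of radius at most one, and its tangent spaces lie in $K$. Hence the product of the singular values of $Jf$ on these tangent spaces has supremum at least one. Now use $\|JG(u)w\|\ge\alpha\|Jf(u)w\|$ and the inequality of arithmetic and geometric means. ∎

Choose an integer $m\ge0$ and a threshold $\tau\in(0,1/3)$, and set

$$\delta=\frac{\tau}{2\kappa\sqrt n},\qquad \epsilon=\frac{\tau\delta}{2\sqrt n},\qquad M=\frac{2\kappa}{\epsilon},\qquad Q=[-\delta,\delta]^n.$$

For a continuous function $g$, let $\bar g(u)$ be its mean over $u+Q$. The partial derivatives of $\bar g$ are mean difference quotients across opposite faces of this cube. Thus $\bar g$ is $C^1$, and

$$\|J\bar g(u)\|\le\frac{\sqrt n}{\delta}\sup_{u+Q}\|g\|. \tag{6}$$

If $g$ is Lipschitz, then $J\bar g(u)$ is the mean of $Jg$ over $u+Q$.

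Put $g_{x,e}(u)=F(x+Meu)/(Me)$. By Lemma 1, for a sufficiently small $e_0>0$,

$$\sup_{B(0,2)}\|g_{x,e}-H\|\le\frac\kappa M+\frac{4(Me)^{\rho-1}}{\rho-1}\le\frac{3\epsilon}{4}\quad\text{whenever }\|x-x^*\|\le e\le e_0. \tag{7}$$

The constant $C_1$ below is supplied by Lemma 4. We decrease $e_0$ as required there, and also so that $C_1e_0^{\rho-1}\le1/2$.

> **Algorithm 1:** Newton method with sampled Jacobians.
>
> **Step 0:** Evaluate $F$ on a finite $(e_0/\kappa)$-net of $B(0,r_0)$. Let $x$ be a point with the smallest residual, and set $e=e_0$. By interpolation on a fixed finite grid, find a continuous function $g$ within $\epsilon/4$ of $g_{x,e}$ on $B(0,3/2)$. Set $G=\bar g$.
>
> **Step 1:** Set $z=x$ and $K=\mathbb R^n$.
>
> **Step 2:** Repeat the following $m$ times, stopping early if $\nu=\dim K\le1$. Choose $u\in S^{n-1}$ maximizing $\|JG(u)|_K\|_{(\nu-1)}$, draw $u'$ uniformly from $u+Q$, and perform Update$(x+Meu')$.
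>
> **Step 3:** While $K\ne\{0\}$, perform Update$(z)$. Leave this loop if an update does not change $K$.
>
> **Step 4:** Replace $(x,e)$ with $(z,C_1e^\rho)$ and return to Step 1.
>
> **Update$(y)$:** Evaluate $F(y)$ and $V$. Let $E\subset K$ be spanned by the right singular vectors of $V|_K$ with singular values greater than $\tau$. Find $h\in E$ minimizing $\|F(y)+V(z+h-y)\|$. Replace $z$ with $z+h$ and $K$ with $K\cap E^\perp$.

We call Steps 1–4 a *cycle*. After Step 0, we have $\|x-x^*\|\le\|F(x)\|\le e_0$.

**Lemma 4.** *There are $C_1,e_0>0$, depending only on $n,\kappa,\rho,m,\tau$, such that a cycle starting with $\|x-x^*\|\le e\le e_0$ ends with $\|z-x^*\|\le C_1e^\rho$.*

**Proof of Lemma 4.** Write $z-x^*=w+w'$, where $w\in K$ and $w'\perp K$. Initially, $\|w\|\le e$ and $w'=0$. In an update,

$$F(y)+V(z-y)=V(w+w')+\xi,\qquad\|\xi\|\le\|y-x^*\|^\rho.$$

The images of $E$ and $K\cap E^\perp$ under $V$ are orthogonal. With $P_E$ denoting the orthogonal projection onto $E$, it follows that

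$$\|h+P_Ew\|\le(\kappa\|w'\|+\|\xi\|)/\tau.$$

The update therefore does not increase $\|w\|$, and the new value of $\|w'\|$ is at most $(1+\kappa/\tau)\|w'\|+\|\xi\|/\tau$.

A cycle has at most $m+n$ updates. For small $e_0$, induction gives $\|y-x^*\|\le3Me$ and $\|w'\|\le Ce^\rho$ throughout, with $C$ independent of $e_0$. This proves the claim if the cycle ends with $K=\{0\}$. Otherwise, its last update has $y=z$ and $\|V|_K\|\le\tau$. Then (5) gives

$$\|z-x^*\|\le\|F(z)\|\le\tau\|z-x^*\|+\kappa Ce^\rho+(3Me)^\rho,$$

and the claim follows again. ∎

**Theorem 1.** *On the class $\mathcal F$, Algorithm 1 has order at least $\rho^{1/T}$, where*

$$T=m+1+(n-1)\Big(1-\frac{1-3\tau}{\kappa}\Big)^m.$$

**Proof of Theorem 1.** By (7), $\|g-H\|\le\epsilon$ on $B(0,3/2)$. Using (6) and Lemma 4, we obtain on $S^{n-1}$, in every cycle,

$$\|G-H\|\le\epsilon+\kappa\delta\sqrt n\le\tau,\qquad\|JG-J\bar g_{x,e}\|\le2\epsilon\sqrt n/\delta=\tau.$$

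The first inequality shows that Lemma 3 applies with $\alpha=1-\tau$.

Consider an update in Step 2, conditionally on the past. Almost surely $V$ is a Jacobian, so $\mathbb EV=J\bar g_{x,e}(u)$. By the choice of $u$ and Jensen's inequality,

$$(1-2\tau)(\nu-1)\le\mathbb E\|V|_K\|_{(\nu-1)}\le\kappa\,\mathbb E\min\{\dim E,\nu-1\}+\tau(\nu-1).$$

The update decreases $(\dim K-1)_+$ by $\min\{\dim E,\nu-1\}$. It thus multiplies the expectation of this quantity by at most $1-(1-3\tau)/\kappa$. Step 3 needs at most $\dim K$ evaluations, so the conditional expected cost of a cycle is at most $T$.

The cost of a cycle is bounded by $m+n$. By the strong law for bounded martingale differences, $\ell$ cycles almost surely cost at most $(T+o(1))\ell$ evaluations. After these cycles, $\ln(1/e)$ is at least a positive constant times $\rho^\ell$ for large $\ell$. The next evaluation point lies within $3Me$ of $x^*$, which proves the theorem. ∎

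**Remark 2.**

(i) For $m=0$, the algorithm is deterministic and recovers the order $\rho^{1/n}$ of [7].

(ii) The cost of Step 0 grows at least exponentially with $n$. It is paid once and does not affect the order. We make no claim of practical efficiency.

## 4. The Hard Equations and Their Properties

We construct a random function close to $x-x^*$. Each coordinate of the direction from $x^*$ to $x$ passes through a fine staircase and then through a rough function. An evaluation on a flat part of the staircase loses the derivative in that coordinate. The roughness prevents the missing information from being recovered from function values. A method must then meet a sloping part in almost every coordinate, which is a coupon collector's problem.

Fix $p\in(1/\kappa,1)$ and a small $\beta\in(0,1/4)$, to be chosen in Lemma 7. For $h>0$, let $W_h$ be the piecewise linear interpolant of independent values, uniform on $[0,h]$, at the nodes $h\mathbb Z$. It is $1$-Lipschitz. The *germ* of a function at a point is its restriction to arbitrarily small neighborhoods of that point.

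The rough function is

$$\varphi(s)=s+\beta\sum_{j\ge1}j^{-2}W_{2^{-j}}(s),$$

with independent summands. The function $\varphi(s)-s$ is bounded by $\beta$ and is $2\beta$-Lipschitz. The next lemma shows that values of $\varphi$ say little about where they were taken.

**Lemma 5.** *Let $D,N\ge1$ be integers. For each real list $v=(v_1,\dots,v_a)$ with $0\le a<N$, there is a probability measure $\mu_v$ with the following property. For any $s_1,\dots,s_a,s\in2^{-D}\mathbb Z\cap[-3,3]$, the conditional law of $\varphi(s)$ given $(\varphi(s_1),\dots,\varphi(s_a))=v$ is almost surely at most $\Lambda\mu_v$, where*

$$\Lambda=32N(D+2)^3/\beta.$$

**Proof of Lemma 5.** Take the point masses at $v_1,\dots,v_a$. Take also the uniform laws on all intervals with center in $\{0,v_1,\dots,v_a\}$ and radius $2^{3-j}$, $1\le j\le D+1$. Let $\mu_v$ be the average of these at most $N(D+2)$ measures.

The claim is clear if $s$ is one of the earlier points. Otherwise, let $j\le D+1$ be the least positive integer such that $|s-s_b|\ge2^{1-j}$ for all $b\le a$. If $j\ge2$, then $\varphi(s)$ lies within $2^{3-j}$ of the value at the nearest $s_b$. If $j=1$, it lies within $4$ of zero.

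The node of $W_{2^{-j}}$ nearest to $s$ has weight at least $1/2$ at $s$ and weight zero at every $s_b$. Conditioning on all other node values shows that the conditional density of $\varphi(s)$ is at most $2^{j+1}j^2/\beta$. The conditional law is therefore at most $32j^2/\beta$ times one of the listed uniform laws. ∎

Call $s$ *flat* for a function $q$ if $q$ is constant near $s$. For a staircase of known scale, function values help to locate the sloping parts. We prevent this by hiding the scale. Put

$$\pi_m(p)=\mathbb P\big(\operatorname{Bin}(n,(1-p)^m)>m\big),\qquad0\le m<n,$$

where $\operatorname{Bin}$ denotes a binomial random variable.

**Lemma 6.** *For every $\varepsilon>0$, there is a random continuous piecewise linear function $q:\mathbb R\to\mathbb R$ with the following properties.*

*(i) It is $(1+\beta)/p$-Lipschitz, $q(s+1)=q(s)+1$, and $|q(s)-s|\le1$. The number of its values modulo one at flat points has a nonrandom finite bound.*

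*(ii) Let $q_1,\dots,q_n$ be independent copies of $q$. Suppose that, in each round, a Borel procedure chooses one point for each $q_i$, using the germs at the points chosen in earlier rounds. Let $X_m$ count the indices $i$ whose first $m$ points are all flat. Then*

$$\mathbb P(X_m>m)\ge\pi_m(p)-\varepsilon\quad\text{for }0\le m<n.$$

**Proof of Lemma 6.** *Construction.* Distances and cells in this proof are taken modulo one. Fix a large integer $L$ and put $\delta_0=1/2$. For $j=1,\dots,L$, proceed as follows.

Let $w_j$ be an independent $1$-periodic version of $W_{\delta_{j-1}/8}$, with independent node values within one period. Choose a reciprocal of an integer $\eta_j\le\delta_{j-1}/8$ so small that the law of $\alpha+(\beta/L)w_j(s)$ changes by at most $1/L$ in total variation when $\alpha$ and $s$ move by at most $2\eta_j$. This is possible because a node nearest to $s$ has weight at least $1/2$. Given the other nodes, the law is uniform on an interval whose ends are Lipschitz in $(\alpha,s)$. Finally, put $\delta_j=\eta_j/L$.

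Set $g(s)=s+(\beta/L)\sum_jw_j(s)$. Independently of $g$, draw $j$ uniformly from $\{1,\dots,L\}$, and divide the circle into cells of length $\eta_j$ with a uniform offset. In each cell, regarded as a circle by identifying its ends, choose independently a uniformly rotated closed arc of length $p\eta_j$.

Let $\sigma$ be the continuous function that fixes the cell ends and has slope $1/p$ on the arcs and slope zero elsewhere. Then $|\sigma(s)-s|\le\eta_j$, and $q=g\circ\sigma$ satisfies (i). Since $g$ is strictly increasing, $q$ and $\sigma$ have the same flat points.

*Critical lists.* Call a list of points *critical* if two of them have distance in $(\delta_j,\delta_{j-1}]$, or if one lies within $\delta_j$ of an end of a cell or an arc. Consider one copy of $q$, with all other copies fixed. Stop its list $s_1,s_2,\dots$ when it becomes critical, contains a nonflat point, or has length $n$. We claim that

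$$\mathbb P(\text{the stopped list is critical})\le\frac{n+7n^2\,n!}{L}. \tag{8}$$

Before stopping, all germs are constant. Each point is thus a Borel function of the preceding values $v_1,v_2,\dots$, which we extend to all real lists.

A *script* prescribes, for each $m$, either the answer $v_m=g(s_m)$ or an index $b<m$. In the latter case, $v_m$ is $v_b$ plus the integer nearest to $s_m-s_b$. There are at most $n!$ scripts. The points produced by a fixed script depend only on $g$. The intervals $(\delta_j,\delta_{j-1}]$ are disjoint and the offset is uniform, so these points form a critical list with probability at most $n^2/L+6n/L\le7n^2/L$.

Now condition on $j$, on $\sigma$, and on all $w_{j'}$ with $j'\ne j$. Define an auxiliary run with the same stopping rule. It copies an earlier answer, as in a script, if $s_m$ lies within $\delta_j$ of the corresponding point. Otherwise, it answers $g(s_m)$. Compare it with the true run at a point that does not cause stopping.

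- In the first case, the two points lie on the same flat part modulo one, so the copied answer is the true one.
- In the second case, $s_m$ is farther than $\delta_{j-1}$ from all earlier points. The nodes of $w_j$ used at $s_m$ and at $\sigma(s_m)$ have not been used before. By the choice of $\eta_j$, the conditional laws of $g(s_m)$ and $g(\sigma(s_m))$ differ by at most $1/L$.

The laws of the two stopped lists thus differ by at most $n/L$ in total variation. Every auxiliary list is an initial segment of a scripted list, which proves (8).

*Comparison with coins.* For all copies, condition on $g$, $j$ and the offset. Reveal the arc of a closed cell when that cell is first visited. The revealed data determine all answers.

If a chosen point is interior to an unvisited cell, assign it a coin that succeeds when the point lies on the arc. For every other point, toss a new coin with success probability $p$. All these coins are independent, with success probability $p$.

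Suppose that the first nonflat point of a copy has a failed coin. This point is a cell end or shares a cell with an earlier flat point. In either case, the list up to this point is critical. Choose $L$ so that the bound in (8) is at most $\varepsilon/n$. Then, with probability at least $1-\varepsilon$, every copy whose first $m$ coins fail is counted by $X_m$. This proves (ii). ∎

We can now define the equations. Fix a large integer $\ell_0$, put $b_{\ell_0}=0$, and for $\ell\ge\ell_0$ set

$$b_{\ell+1}=\lceil\rho(b_\ell+\ell^4)\rceil+\ell,\qquad e_\ell=2^{-b_\ell},\qquad R_\ell=2^{-\ell^4}e_\ell,\qquad h_\ell=e_{\ell+1}.$$

Then

$$e_{\ell+1}\le2^{-\ell}R_\ell^\rho,\qquad b_\ell=O(\rho^\ell),\qquad\ln(1/R_\ell)=O(\rho^\ell). \tag{9}$$

Let $c_{\ell_0}=0$, and draw $c_{\ell+1}$ uniformly from $B(c_\ell,e_{\ell+1})$. The balls $B_\ell=B(c_\ell,R_\ell)$ satisfy

$$B_{\ell+1}\subset B(c_\ell,2e_{\ell+1})\subset B(c_\ell,R_\ell/4).$$

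Let $x^*$ be their common point.

Independently, draw copies $\varphi_i$ of $\varphi$ and $q_{\ell,i}$ of $q$, for $1\le i\le n$ and $\ell\ge\ell_0$. Let $\varphi_{\ell,i}$ be the piecewise linear interpolant of $\varphi_i$ on $h_\ell\mathbb Z$, and put

$$\psi_{\ell,i}(s)=\varphi_{\ell,i}\big(h_\ell\,q_{\ell,i}(s/h_\ell)\big).$$

This function is $(1+2\beta)(1+\beta)/p$-Lipschitz and differs from $\varphi_i$ by at most $4h_\ell\le\beta$.

Fix a finite set $A$ of unit vectors such that $\max_{a\in A}\langle a,z\rangle\ge(1-\beta)\|z\|$ for all $z$. Put $G_\ell(c_\ell)=0$, and for $x\ne c_\ell$ define

$$r=\max_{a\in A}\langle a,x-c_\ell\rangle,\qquad s=\frac{x-c_\ell}{r},\qquad\Psi=(\psi_{\ell,i}(s_i))_{i=1}^n,\qquad G_\ell(x)=(1+3\beta)\,r\frac{\Psi}{\|\Psi\|}. \tag{10}$$

The vectors $a$ attaining the maximum are called *active*.

Finally, let $\chi:\mathbb R^n\to[0,1]$ be smooth, equal to one on $B(0,1/2)$, and zero outside $B(0,1)$. Put $\chi_\ell(x)=\chi((x-c_\ell)/R_\ell)$ and

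$$F=G_{\ell_0}+\sum_{\ell\ge\ell_0}\chi_\ell\,(G_{\ell+1}-G_\ell),\qquad F(x^*)=0. \tag{11}$$

**Lemma 7.** *If $\beta$ is small enough and $\ell_0$ is then large enough, every function (11) belongs to $\mathcal F$. It has index one at $x^*$ and is piecewise $C^\infty$ near every other point.*

**Proof of Lemma 7.** With $v=\Psi/\|\Psi\|$ and $a$ active, we have almost everywhere

$$\frac{JG_\ell(x)w}{1+3\beta}=\langle a,w\rangle v+\frac{I-vv^T}{\|\Psi\|}\operatorname{diag}\big(\psi_{\ell,i}'(s_i)\big)\big(w-\langle a,w\rangle s\big).$$

The two terms are orthogonal. Moreover,

$$\|s-a\|^2=\|s\|^2-1\le(1-\beta)^{-2}-1,\qquad\|\Psi-s\|\le2\beta\sqrt n.$$

Hence $\|JG_\ell\|\le1/p+o(1)$ uniformly as $\beta\to0$. Fix $\beta$ so that all $G_\ell$ have a common Lipschitz constant $\kappa'<\kappa$ and

$$\|G_\ell(x)\|\ge(1+\beta)\|x-c_\ell\|,\qquad\|G_\ell(x)-(x-c_\ell)\|\le\tfrac12\|x-c_\ell\|. \tag{12}$$

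Below, $C$ denotes constants independent of $\ell$ and $\ell_0$. The centers $c_\ell,c_{\ell+1}$ differ by at most $e_{\ell+1}$, and the functions $\psi_{\ell,i},\psi_{\ell+1,i}$ by at most $8e_{\ell+1}$. Thus $\|G_{\ell+1}-G_\ell\|\le Ce_{\ell+1}$ on $B_\ell$.

Near any $x\ne x^*$, one of the following holds for some $\ell$:

- $F=G_\ell$, and $\|x-c_\ell\|\ge R_\ell$;
- $F=(1-\chi_\ell)G_\ell+\chi_\ell G_{\ell+1}$, and $R_\ell/2\le\|x-c_\ell\|\le R_\ell$.

In both cases, $F$ is piecewise smooth, $\|x-x^*\|\ge R_\ell/4$, and $\|F(x)-G_\ell(x)\|\le Ce_{\ell+1}$. Homogeneity gives $JG_j(x)(x-c_j)=G_j(x)$. Therefore, almost everywhere,

$$\|JF(x)\|\le\kappa'+Ce_{\ell+1}/R_\ell,\qquad\|F(x)-JF(x)(x-x^*)\|\le Ce_{\ell+1}.$$

By (9), $e_{\ell+1}\le16\cdot2^{-\ell_0}\|x-x^*\|^\rho$. For large $\ell_0$, these estimates and (12) give the Lipschitz bound, the error bound, and the second inequality of (5) for almost all Jacobians. An existing Jacobian is a limit of means of nearby Jacobians, so this inequality extends to all differentiability points and then to $\partial_BF$.

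The same estimates give $\|F(x)-(x-x^*)\|<\|x-x^*\|$ for $0<\|x-x^*\|<1$. Hence the index is one. Finally, $\|x^*\|\le2e_{\ell_0+1}\le r_0$. ∎

Apply a deterministic method to the random function (11). Let $k_\ell$ be the index of its first evaluation in $B_\ell$, with $k_\ell=\infty$ if there is none. Call $(c_\ell,q_{\ell,1},\dots,q_{\ell,n})$ the *data of level $\ell$*. Let $\mathcal G_\ell$ be the $\sigma$-field generated by all $\varphi_i$ and the data of levels at most $\ell$. It determines $F$ outside $B_\ell$, and hence also $k_\ell$.

Let $\ell>\ell_0$ and $k_{\ell-1}<\infty$. Denote the evaluation points from index $k_{\ell-1}$ onward by $y_1,y_2,\dots$. Coordinate $i$ is *hidden* at $y\notin B_\ell$ if $s_i/h_\ell$ is flat for $q_{\ell,i}$, where $s$ is given by (10).

Given $\mathcal G_{\ell-1}$ and $c_\ell$, the germs of the $q_{\ell,i}$ at these points determine the germ of $F$ at $y$. Until it enters $B_\ell$, the method is thus a procedure as in Lemma 6(ii). From then on, complete the procedure by choosing zero for every copy.

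Let $m_\ell\le n$ be the first $m$ with $X_m\le m$, and put $m_\ell=n$ if $k_{\ell-1}=\infty$. This variable is $\mathcal G_\ell$-measurable. Since $X_m$ is nonincreasing, Lemma 6 gives

$$\mathbb P(m_\ell>m\mid\mathcal G_{\ell-1})\ge\pi_m(p)-\varepsilon,\qquad0\le m<n. \tag{13}$$

We now show that the method is very unlikely to pass level $\ell$ in fewer than $m_\ell$ evaluations.

**Lemma 8.** *For all sufficiently large $\ell$, the event*

$$Z_\ell=\{k_{\ell-1}\le\ell^2\ \text{ and }\ k_\ell<k_{\ell-1}+m_\ell\}\in\mathcal G_\ell$$

*has probability at most $2^{-\ell^3}$.*

**Proof of Lemma 8.** *An unobserved direction.* For a unit vector $d$, we use two terms, both referring to level $\ell$.

- A point is *blind* if it lies outside $B_\ell$, all its active vectors are orthogonal to $d$, and all coordinates with $d_i\ne0$ are hidden there.
- A point is *lucky* if it lies in $B_\ell$ or has active vectors $a,a'$ with $\langle a-a',d\rangle\ne0$.

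On $Z_\ell$, the first point in $B_\ell$ is $y_{m+1}$ for some $m<m_\ell$. More than $m$ coordinates are then hidden at all of $y_1,\dots,y_m$. Select one active vector at each of these points. There is a unit vector $d$, supported on the hidden coordinates, that is orthogonal to the $m$ selected vectors. It can be taken from a finite set depending only on $n$ and $A$.

For this $d$, the first lucky point among $y_1,\dots,y_{m+1}$ is preceded in this list only by blind points. It suffices to estimate the probability of this event, together with $k_{\ell-1}\le\ell^2$, for a fixed $d$.

Write $c_\ell=\bar c+td$, where $\bar c-c_{\ell-1}\perp d$. Let $\Omega$ consist of $\bar c$, the staircases of level $\ell$, and the data of all earlier levels. The functions $\varphi_i$ are independent of $(\Omega,t)$.

*A record of the answers.* We encode the answers before index $k_{\ell-1}$, and the subsequent answers for as long as the points are blind.

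At each such point, at most two functions $G_j$ with $j<\ell$ contribute to the germ of $F$, and the point differs from their centers. Given $\Omega$, the germ of each is determined by the values of every $\varphi_i$ at three consecutive points of $h_j\mathbb Z$. We record these values.

At a blind point, we also encode the germ of $G_\ell$. First record a *label*. It lists the active vectors and, for every $i$ with $d_i\ne0$, the fractional part $\vartheta_i$ of $q_{\ell,i}(s_i/h_\ell)$. Given $\Omega$, the number of possible labels is bounded independently of $\ell$, by Lemma 6(i). Near the point,

$$r=\max_{a\text{ active}}\langle a,x-\bar c\rangle.$$

If $d_i=0$, then $s_i=(x_i-\bar c_i)/r$, and three recorded values of $\varphi_i$ determine the germ of $\Psi_i$. If $d_i\ne0$, then $\Psi_i$ is the constant $(1-\vartheta_i)v+\vartheta_iv'$, where $v,v'$ are values of $\varphi_i$ at adjacent points of $h_\ell\mathbb Z$. We record $v$ and $v'$, but not their positions.

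Thus $\Omega$ and the record determine the answers and the next evaluation point, without reference to $t$.

*The law of the record.* Consider the record of the first $k\le\ell^2+n$ answers. It contains $O(\ell^2)$ labels and values. All values are taken on $2^{-D}\mathbb Z\cap[-3,3]$, with $D=b_{\ell+1}$. By (9), Lemma 5 applies with $\ln\Lambda=O(\ell)$.

Given $(\Omega,t)$, the preceding record determines whether the next point is blind, its label, and the position of the next value. The positions range over a finite set, so Lemma 5 bounds the successive conditional laws also under this adaptive choice.

Let $\mathbb Q_{\Omega,k}$ be the law obtained by drawing each label uniformly and each value of $\varphi_i$ from $\mu_v$, where $v$ lists its earlier recorded values. Impossible records are continued arbitrarily. This law does not depend on $t$. Multiplying the conditional bounds gives

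$$\mathbb P(\text{the record is defined and belongs to }\cdot\mid\Omega,t)\le2^{O(\ell^3)}\,\mathbb Q_{\Omega,k}(\cdot). \tag{14}$$

For fixed $\Omega$ and a fixed record, the next point $y$ is fixed. The values of $t$ for which $y\in B_\ell$ form a set of length at most $2R_\ell$. Only finitely many other values make $y$ lucky, since they solve $\langle a-a',y-\bar c-td\rangle=0$ with $\langle a-a',d\rangle\ne0$.

Given $c_{\ell-1}$, the density of $c_\ell$ is $O(e_\ell^{-n})$, and $\bar c$ ranges over an $(n-1)$-dimensional ball of radius $e_\ell$. Integrating (14), the probability that the record is defined and the next point is lucky is at most

$$2^{O(\ell^3)}R_\ell/e_\ell=2^{-\ell^4+O(\ell^3)}.$$

Summing over $k$ and $d$ completes the proof. ∎

**Theorem 2.** *The following statements hold with a function $F\in\mathcal F$ that has index one at $x^*$ and is piecewise $C^\infty$ near every other point.*

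*(i) For every randomized method and every $0<T<\sum_{m=0}^{n-1}\pi_m(1/\kappa)$, there is such a function for which, almost surely,*

$$\limsup_{k\to\infty}\big(\ln(1/\Delta_k)\big)^{1/k}\le\rho^{1/T}.$$

*(ii) For every deterministic method, there is such a function for which $\ln(1/\Delta_k)=O(\rho^{k/n})$.*

**Proof of Theorem 2.** Suppose that only finitely many events $Z_\ell$ occur. For large $\ell$, either $k_\ell\ge k_{\ell-1}+m_\ell$ or $k_\ell>\ell^2\ge n\ell$. By induction,

$$k_\ell\ge\sum_{j=\ell_0+1}^{\ell}m_j-O(1). \tag{15}$$

Points outside $B_\ell$ have distance at least $R_\ell/2$ from $x^*$. By (9),

$$\ln(1/\Delta_k)=O(\rho^\ell)\quad\text{for }k<k_\ell. \tag{16}$$

(i) Choose $p>1/\kappa$ and $\varepsilon>0$ such that $\sum_{m<n}(\pi_m(p)-\varepsilon)>T$, and fix the seed of the method. By Lemma 8 and the Borel–Cantelli lemma, (15) holds almost surely. By (13) and the strong law for bounded martingale differences, $\liminf k_\ell/\ell>T$ almost surely. The required bound follows from (16).

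The law of $F$ does not depend on the seed. Fubini's theorem therefore provides one function for which the bound holds for almost every seed.

(ii) Choose any $p\in(1/\kappa,1)$ and $\varepsilon=\pi_{n-1}(p)/2>0$. By (13),

$$\mathbb P(m_\ell=n\mid\mathcal G_{\ell-1})\ge\varepsilon.$$

Define a new law $\mathbb P'$ as follows. Draw the $\varphi_i$ and the data of level $\ell_0$ as before. Then draw the data of each level $\ell$ conditionally on $\mathcal G_{\ell-1}$ and on $m_\ell=n$.

On $\mathcal G_\ell$, the density of $\mathbb P'$ with respect to $\mathbb P$ is at most $\varepsilon^{-\ell}$. Hence $\mathbb P'(Z_\ell)\le\varepsilon^{-\ell}2^{-\ell^3}$ for large $\ell$, and these bounds are summable. Under $\mathbb P'$, (15) almost surely gives $k_\ell\ge n\ell-O(1)$. Now (16) finishes the proof. ∎

Combining the two theorems gives our main result.

**Theorem 3.** *Let $n\ge2$, $\kappa>1$, $\rho\in(1,2]$ and $\gamma=1-1/\kappa$. On the class $\mathcal F$, we have $T_{\rm det}=n$ and*

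$$\sum_{m=0}^{n-1}\mathbb P\big(\operatorname{Bin}(n,\gamma^m)>m\big)\ \le\ T_{\rm ran}\ \le\ \min_{m=0,1,\dots}\big\{m+1+(n-1)\gamma^m\big\}. \tag{17}$$

*In particular, $T_{\rm ran}>1$ and (4) holds. Moreover, for all $\kappa\ge2$,*

$$\frac{\kappa}{15}\ln\Big(1+\frac n\kappa\Big)\le T_{\rm ran}\le4\kappa\ln\Big(1+\frac n\kappa\Big). \tag{18}$$

**Proof of Theorem 3.** Theorem 1 with $m=0$ and Theorem 2(ii) give $T_{\rm det}=n$. Theorem 1 with $\tau\to0$ and Theorem 2(i) give (17). The terms of the sum in (17) are positive and nonincreasing, and the first equals one.

Put $\lambda=\ln(1/\gamma)$. Taking $m=\lceil(\ln n)/\lambda\rceil$ gives $T_{\rm ran}\le(\ln n)/\lambda+3$. For $m=\lfloor(\ln n-2\ln\ln n)/\lambda\rfloor$, the binomial mean is at least $\ln^2n$. For fixed $\kappa$, Chebyshev's inequality shows that the corresponding term tends to one. This proves (4).

Now let $\kappa\ge2$, so that $1/\kappa\le\lambda\le2/\kappa$. Put $x=n/\kappa$ and $T_0=\kappa\ln(1+x)\in(1,n]$. For $m=\lceil T_0\rceil$, we have $n\gamma^m\le\kappa x/(1+x)\le T_0$. Hence $T_{\rm ran}\le2T_0+2\le4T_0$.

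For $m=\lfloor T_0/4\rfloor$, the binomial mean satisfies $\mu\ge\kappa x/\sqrt{1+x}\ge T_0$. By the Paley–Zygmund inequality, the corresponding term is at least $\frac9{16}\frac{\mu}{\mu+1}\ge\frac9{32}$. Thus $T_{\rm ran}\ge9T_0/128\ge T_0/15$. ∎

**Example 1.** Let $\rho=2$, $\kappa=2$ and $n=10^6$. In the worst case, a deterministic method asymptotically needs $10^6$ evaluations to double the number of correct digits. For randomized methods, (17) gives $15<T_{\rm ran}<22$. The lower estimate uses Chebyshev's inequality for $m\le15$, and the upper one uses $m=19$.

**Remark 3.**

(i) The proof of Theorem 2 encodes the entire germ of $F$ at each evaluation point. The lower bounds therefore remain true if an evaluation returns all of $\partial_BF(y)$.

(ii) The method of [3] is covered once its choices are made by fixed rules, with backtracking trials counted as evaluations. Theorem 2 limits its order under the error bound. It does not exclude superlinear convergence of a lower order.

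## 5. Conclusions

We have measured the cost of replacing BD-regularity with a local error bound at an isolated solution of nonzero index, under condition (2). In the worst case, the progress of one Newton step asymptotically requires $n$ deterministic evaluations. With randomization, it requires $\Theta(\kappa\ln(1+n/\kappa))$ evaluations for $\kappa\ge2$, and (4) gives the leading constant for every fixed $\kappa>1$. We leave open the exact value of $T_{\rm ran}$ in a given dimension, and whether the same order can be attained with a start-up cost polynomial in $n$.

## References

1. Qi, L.; Sun, J. A nonsmooth version of Newton's method. *Math. Program.* **1993**, *58*, 353–367.
2. Qi, L. Convergence analysis of some algorithms for solving nonsmooth equations. *Math. Oper. Res.* **1993**, *18*, 227–244.
3. Śmietański, M.J. Some inexact version of the iterative exponential method for solving nonsmooth equations. *Algorithms* **2023**, *16*, 27.
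4. Yamashita, N.; Fukushima, M. On the rate of convergence of the Levenberg–Marquardt method. *Computing Suppl.* **2001**, *15*, 239–249.
5. Facchinei, F.; Fischer, A.; Herrich, M. An LP-Newton method: Nonsmooth equations, KKT systems, and nonisolated solutions. *Math. Program.* **2014**, *146*, 1–36.
6. Ding, C.; Feng, F.; Li, X. Semismooth Newton methods for degenerate polyhedral projection. *arXiv* **2026**, arXiv:2607.12551.
7. Charisopoulos, V.; Davis, D. A superlinearly convergent subgradient method for sharp semismooth problems. *arXiv* **2022**, arXiv:2201.04611.
8. Gebken, B.; Ulbrich, M. Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models. *arXiv* **2026**, arXiv:2603.23236.
9. Wang, A.L. Optimal subgradient methods for Lipschitz convex optimization with error bounds. *arXiv* **2025**, arXiv:2512.13863.
10. Kung, H.T.; Traub, J.F. Optimal order of one-point and multipoint iteration. *J. ACM* **1974**, *21*, 643–651.
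11. Almgren, F.J., Jr. *The Theory of Varifolds*; Mimeographed notes: Princeton, NJ, USA, 1965.
12. Gromov, M. Filling Riemannian manifolds. *J. Differ. Geom.* **1983**, *18*, 1–147.
13. Guth, L. The width-volume inequality. *Geom. Funct. Anal.* **2007**, *17*, 1139–1179; arXiv:math/0609569.
14. Burke, J.V.; Lewis, A.S.; Overton, M.L. A robust gradient sampling algorithm for nonsmooth, nonconvex optimization. *SIAM J. Optim.* **2005**, *15*, 751–779.
15. Jordan, M.I.; Lin, T.; Zampetakis, M. On the complexity of deterministic nonsmooth and nonconvex optimization. *arXiv* **2022**, arXiv:2209.12463.
16. Optimal oracle complexity of superfast convex methods. *arXiv* **2026**, arXiv:2612.25554.
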